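\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\ip}[2]{\langle #1 , #2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\diag}{diag}

\title{Exact worst-case convergence of nested splitting for monotone one-port circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nested forward/backward algorithm of Chaffey and Sepulchre solves a series/parallel circuit by sweeping through its elements. Its convergence is known under a small gain condition. We determine its exact worst-case behavior, for constant step sizes and any Hilbert space of dimension at least two, over the class of circuits whose backward elements have given monotonicity constants and whose forward elements lie in given discs. The iterates converge weakly for every solvable circuit in the class if and only if an explicit matrix is positive definite at every nonzero frequency. The same matrix gives the exact worst-case linear rate, which a linear circuit attains. When every block of the circuit is coercive, however weakly, we give step sizes which minimize this rate and make the sweep a contraction. The optimal rate is also found when the forward elements are specified by coercivity and Lipschitz constants.
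\end{abstract}

\section{Introduction}

Kirchhoff's laws are lossless. This is why an interconnection of monotone elements is monotone, however little each element dissipates, and it underlies the theory of nonlinear networks begun by Duffin \cite{Duffin} and Minty \cite{Minty}. An algorithm which updates a circuit one element at a time disturbs this balance, because each element sees some of its neighbors with a delay. The delayed interconnection can generate energy, which the elements must absorb. This paper computes exactly how much dissipation they need.

The algorithm we study is the nested forward/backward algorithm of Chaffey and Sepulchre \cite{CS}; see also \cite{CDS}. It solves a nest of sums and inverses of monotone operators using one evaluation of each element, or of its resolvent, per sweep. Theorem~1 of \cite{CS} proves convergence when a nonnegative matrix $\mathcal A$, assembled from Lipschitz constants, has spectral radius less than one. Two questions are left open there: whether a less conservative condition exists, and whether there is a general solution for the best step sizes. The conservatism is considerable. With the resolvent bounds that coercivity provides, the test requires the coercivity constants of any two neighboring blocks to have a product greater than one (Section~\ref{sec:gain}). It also fails, for all step sizes, on the large-scale example of \cite{CS}.

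Later work on circuits has mostly turned to other iterations. Chaffey, Banert, Giselsson and Pates \cite{CBGP} write a circuit in the monotone+skew form of Brice\~no-Arias and Combettes \cite{BAC}, as we do below, and apply a primal-dual method. Alizadeh \emph{et al.} \cite{ACLP} solve resistive networks by a relaxed Peaceman--Rachford iteration, with a network-wide linear solve at each step. These methods do not need coercivity, but their analysis does not cover the nested algorithm. Closest to the analysis of \cite{CS} is that of Qu, Wu and Chaffey \cite{QWC}, who give a gain matrix test for a two-stage iteration on compositions of monotone operators. For nonpositive extrapolation, they show that their test is exact when only gains are known. For coercive operators it again becomes a lower bound on the product of the coercivity constants. Going beyond such a bound therefore requires the phase information in monotonicity and in Kirchhoff's laws.

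The smallest cases of the algorithm are classical. For one block it is forward/backward splitting, whose rates and step sizes were studied by Chen and Rockafellar \cite{CR}. For two blocks it is a proximal form of the Arrow--Hurwicz method \cite{AHU}, that is, the method of Chambolle and Pock \cite{CP} without extrapolation. He, You and Yuan \cite{HYY} show that this method can fail for arbitrarily small steps, and that it converges for suitable steps on saddle point problems with one strongly convex function. Circuit elements with reactance, however, are not subdifferentials.

Our tools have their own history. The frequency domain analysis of algorithms follows Lessard, Recht and Packard \cite{LRP} and, for monotone operators, Zhang \emph{et al.} \cite{ZBLG}. Plane rotations are the usual extremal examples for splitting methods \cite{Giselsson,RTBG,RHY}. The scaling of variables by level is Young's device for consistently ordered matrices \cite{Young}. Our contribution is to show that, for the nested algorithm, the resulting upper and lower bounds coincide at every depth and for all step sizes, and that their common value can be minimized explicitly.

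The paper is organized in three parts. Sections~\ref{sec:example} to~\ref{sec:circuits} give a motivating example and define the classes of circuits considered: each backward element has a prescribed monotonicity constant, and each forward element lies in a prescribed disc.

Section~\ref{sec:main} contains the main results. Theorem~\ref{thm:main} gives a necessary and sufficient condition for convergence on such a class, and the exact worst-case rate. Theorem~\ref{thm:opt} gives optimal constant step sizes when all blocks are coercive. These answer the two questions of \cite{CS}, the second with the true worst-case rate in place of the spectral radius of $\mathcal A$. Proposition~\ref{prop:gain} gives a sufficient condition which uses any further gain information and contains \cite[Thm.~1]{CS} in full.

Section~\ref{sec:RLC} treats RLC ladders. It gives a range of step sizes for which the large-scale example of \cite{CS} converges at every length.

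\section{Motivating example}\label{sec:example}

Consider a voltage divider, formed by an impedance $R$ in series with an admittance $G$ and driven by a voltage $v^\star$. Both elements may be nonlinear and dynamic, and both are maximal $\mu$-monotone. The nested algorithm for the current $i$ and the voltage $v$ across $G$ is
\begin{align*}
v^{k+1}&=(I+\alpha G)^{-1}(v^k+\alpha i^k),\\
i^{k+1}&=(I+\alpha R)^{-1}(i^k-\alpha v^{k+1}+\alpha v^\star).
\end{align*}
The small gain argument ignores the opposite signs of the two coupling terms, and succeeds only if $\mu>1$.

Suppose instead that $0<\mu<1/2$. Consider an error which turns through an angle $\theta$ at each sweep, and put $s=\sin(\theta/2)$. Per unit of squared error, the elements dissipate at least $\mu$, the implicit steps dissipate $2s^2/\alpha$, and the delay generates at most $s$. This suggests the condition
\[
\mu+2s^2/\alpha-s>0\quad\text{for all }s\in(0,1],
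\]
which is $\alpha<8\mu$. Theorem~\ref{thm:main} shows that this is exactly the condition for convergence on all such dividers. Theorem~\ref{thm:opt} shows that $\alpha=4\mu$ is optimal, with worst-case rate $1/(1+2\mu^2)$.

\section{Monotone relations and quadratic forms}

\subsection{Classes of operators}

Throughout, $\HH$ is a real Hilbert space of dimension at least two, such as a space $L_{2,T}$ of periodic signals. Matrices of size $N\times N$ act blockwise on $\HH^N$ and on its complexification. The imaginary unit is $\ii$.

\begin{definition}
Given $\mu\in\mathbb R$, a relation $A$ on $\HH$ is \emph{maximal $\mu$-monotone} if $A-\mu I$ is maximal monotone. It is \emph{coercive} if $\mu>0$.
\end{definition}

If $\alpha>0$ and $1+\alpha\mu>0$, Minty's theorem shows that the resolvent $\res_{\alpha A}=(I+\alpha A)^{-1}$ is single-valued, defined everywhere and $1/(1+\alpha\mu)$-Lipschitz \cite{BC}.

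\begin{definition}
A map $B:\HH\to\HH$ \emph{lies in the disc} $(c,r)$ if $B-cI$ is $r$-Lipschitz.
\end{definition}

Discs express the usual hypotheses on a forward step. The map $I-\alpha B$ is $\beta$-Lipschitz exactly when $B$ lies in the disc $(1/\alpha,\beta/\alpha)$. The map $B$ is $g$-cocoercive exactly when it lies in the disc $(1/(2g),1/(2g))$. If $B$ is $\varepsilon$-monotone and $\lambda$-Lipschitz, expanding the square shows that it lies in every disc
\begin{equation}\label{eq:lens}
\Big(c,\ \sqrt{\lambda^2-2c\varepsilon+c^2}\Big),\qquad c\ge0.
\end{equation}

\subsection{Storage functions}

We use the matrix Fej\'er--Riesz theorem \cite{Rosenblum}, \cite[\S2]{DR} in the following form. If the $N\times N$ matrix $\Pi(z)=\Pi_0+\bar z\Pi_1+z\Pi_1^*$ is positive semidefinite for all $|z|=1$, then there are complex $N\times N$ matrices $F_0,F_1$ such that
\begin{equation}\label{eq:FR}
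\Pi(z)=(F_0+zF_1)^*(F_0+zF_1),\qquad |z|=1.
\end{equation}
It gives a version of the KYP lemma.

\begin{lemma}\label{lem:kyp}
Let $S_+,S_-,S_\times$ be real matrices, with $S_+$ symmetric, $S_-\succeq0$ and $\ker S_-\cap\ker S_\times=\{0\}$. For $x,y\in\HH^N$ let
\[
S(x,y)=\ip{y}{S_+y}+2\ip{y}{S_\times x}-\ip{x}{S_-x}.
\]
Suppose that $\Pi(z)=S_+-S_-+\bar zS_\times+zS_\times^\top\succeq0$ for $|z|=1$, and factor it as in \eqref{eq:FR}. Then there is an equivalent Hilbert norm $\norm{\cdot}_P$ on $\HH^N$ such that
\begin{equation}\label{eq:storage}
S(x,y)=\norm{y}_P^2-\norm{x}_P^2+\norm{F_0x+F_1y}^2.
\end{equation}
\end{lemma}

\begin{proof}
Comparing coefficients in \eqref{eq:FR} gives $F_1^*F_0=S_\times$ and
\[
P:=S_-+F_0^*F_0=S_+-F_1^*F_1.
\]
Expanding the last term of \eqref{eq:storage} proves that identity, with $\norm{x}_P^2=\ip{x}{Px}$. Clearly $P\succeq0$. If $v^*Pv=0$, then $S_-v=0$ and $F_0v=0$, so $S_\times v=0$ and $v=0$. Hence $P\succ0$.
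\end{proof}

\section{Monotone one-port circuits}\label{sec:circuits}

A series/parallel one-port is a rooted tree of $N$ \emph{blocks}, in which series and parallel blocks alternate. The variable $u_j\in\HH$ of block $j$ is its current if it is a series block, and its voltage if it is a parallel block. Besides its children, block $j$ contains a backward element $A_j$, accessed through its resolvent, and a forward element $B_j$, evaluated directly. Either may be zero. Any further element can be inverted and placed in a child block of its own.

In a series block, the voltages of the elements and of the children add up to the voltage of the parent. In a parallel block the same holds for currents. Let $E_{jl}=1$ if $l$ is a child of $j$, and $E_{jl}=0$ otherwise. The circuit equations are
\begin{equation}\label{eq:circuit}
b_j\in A_j(u_j)+B_j(u_j)+(Eu)_j-(E^\top u)_j
\end{equation}
for $j=1,\dots,N$, where $b$ holds the port input at the root and any internal sources.

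We use only one property of the real matrix $E$: there are integer \emph{levels} $h_j$ such that
\begin{equation}\label{eq:levels}
E_{jl}\ne0\quad\Longrightarrow\quad h_l=h_j+1.
\end{equation}
In a tree, $h_j$ is the distance to the root. All results below therefore apply also to networks which are not series/parallel. For these, choose a spanning tree, put its branch voltages at level $0$ and the link currents at level $1$, and let $E$ hold the signed incidences of the fundamental cut-sets. We write
\[
K=E+E^\top .
\]

The circuit of \cite[Thm.~1]{CS} is the \emph{ladder} with $N=2n-1$, $E_{j,j-1}=1$ and $h_j=N-j$. Its variables are $u=(i_1,v_1,i_2,\dots,i_n)$, its backward elements are $(R_1,G_2,R_2,\dots,R_n)$, and its only forward element is $B_1=R_0$.

\begin{definition}
Fix $E$ satisfying \eqref{eq:levels} and real numbers $\mu_j,c_j,r_j$, where for each $j$ either $r_j>0$ or $c_j=r_j=0$. The \emph{class} $\CC$ consists of all circuits \eqref{eq:circuit} in which $A_j$ is maximal $\mu_j$-monotone, $B_j$ lies in the disc $(c_j,r_j)$, and $b\in\HH^N$.
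\end{definition}

The case $c_j=r_j=0$ describes a block with no forward element. The monotonicity constant guaranteed for $A_j+B_j$ is
\[
m_j=\mu_j+c_j-r_j,
\]
and we call block $j$ \emph{coercive} if $m_j>0$.

\section{Worst-case analysis of the nested algorithm}\label{sec:main}

\subsection{The nested forward/backward algorithm}

Given step sizes $\alpha_j>0$, set
\[
\sigma_j=\alpha_j^{-1}+\mu_j,\qquad d_j=\alpha_j^{-1}-c_j.
\]
The step sizes are \emph{admissible} if every $\sigma_j$ is positive, which is automatic for monotone elements. One sweep $u^+=\Phi(u)$ visits the blocks in order of decreasing level, and computes
\begin{multline}\label{eq:sweep}
u_j^+=\res_{\alpha_jA_j}\big(u_j-\alpha_j[B_j(u_j)\\
+(Eu^+)_j-(E^\top u)_j-b_j]\big).
\end{multline}
By \eqref{eq:levels}, the term $(Eu^+)_j$ is available when it is needed. The fixed points of $\Phi$ are the solutions of \eqref{eq:circuit}. The algorithm is $u^{k+1}=\Phi(u^k)$, and on the ladder it is \cite[Alg.~1]{CS}.

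\subsection{The exact convergence condition and rate}

For $\rho>0$ and $\theta\in[0,\pi]$, define the real symmetric matrix
\begin{equation}\label{eq:Q}
Q(\rho,\theta)=\diag\Big(\sigma_j-\frac{r_j+d_j\cos\theta}{\rho}\Big)-\frac{\sin(\theta/2)}{\sqrt\rho}\,K.
\end{equation}
At $\rho=1$, with $s=\sin(\theta/2)$, this is
\begin{equation}\label{eq:Q1}
Q(1,\theta)=\diag(m_j+2s^2d_j)-sK.
\end{equation}

\begin{theorem}\label{thm:main}
Fix a class $\CC$ and admissible step sizes. Then
\[
\rho_\alpha=\min\{\rho>0 \mid Q(\rho,\theta)\succeq0\text{ for all }\theta\in[0,\pi]\}
\]
exists, and the following hold.
\begin{enumerate}
\item There is an equivalent Hilbert norm on $\HH^N$ in which the sweep of every circuit in $\CC$ is $\rho_\alpha$-Lipschitz. Some linear circuit in $\CC$, with $b=0$, has an orbit with $\norm{u^k}=\rho_\alpha^k\norm{u^0}\neq0$ for all $k$.
\item We have $\rho_\alpha<1$ if and only if $Q(1,\theta)\succ0$ for all $\theta\in[0,\pi]$. In that case every circuit in $\CC$ has a unique solution, and the iterates converge to it with error $O(\rho_\alpha^k)$.
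\item The iterates converge weakly to a solution, for every solvable circuit in $\CC$ and every $u^0$, if and only if
\begin{equation}\label{eq:cond}
Q(1,\theta)\succ0\quad\text{for all }\theta\in(0,\pi].
\end{equation}
In that case the variable of every coercive block converges in norm.
\end{enumerate}
\end{theorem}

The angle $\theta$ is a frequency in the iteration index, and is unrelated to the frequency content of the signals. Parts~2 and~3 differ only at $\theta=0$, which matters when some blocks are not coercive. The matrix $Q$ has the sparsity of the circuit, and is tridiagonal for a ladder. By \eqref{eq:Q1}, the step sizes satisfying \eqref{eq:cond} form a convex set in the variables $1/\alpha_j$, and decreasing a step size preserves \eqref{eq:cond}. We illustrate the theorem before proving it.

\begin{example}\label{ex:three}
The three element circuit of \cite[Ex.~1]{CS} has $N=2$ and $\mu_1=\mu_2=1$, and $B_1$ is $1$-monotone and $2$-Lipschitz. For a common step size $\alpha$, the small gain test gives convergence when $\alpha<1/2$. By \eqref{eq:lens}, $B_1$ lies in the disc $(0.9,1.735)$. At $\alpha=1$, the matrix \eqref{eq:Q1} has a positive diagonal and determinant
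\[
(0.165+0.2s^2)(1+2s^2)-s^2=0.4s^4-0.47s^2+0.165.
\]
This is positive for all $s$. The algorithm therefore converges linearly for every $\alpha\le1$.
\end{example}

The proof rests on an upper bound and a matching lower bound.

\begin{lemma}\label{lem:upper}
If $Q(\rho,\theta)\succeq0$ for all $\theta\in[0,\pi]$, there is an equivalent Hilbert norm in which the sweep of every circuit in $\CC$ is $\rho$-Lipschitz.
\end{lemma}

\begin{proof}
Let $e=u-u'$ and $e^+=\Phi(u)-\Phi(u')$. Write $B_j(u_j)-B_j(u_j')=c_je_j+w_j$, where $\norm{w_j}\le r_j\norm{e_j}$. By \eqref{eq:sweep},
\[
d_je_j-\alpha_j^{-1}e_j^+-w_j-(Ee^+-E^\top e)_j
\]
is an output increment of $A_j$ corresponding to the input increment $e_j^+$. Since $A_j$ is $\mu_j$-monotone,
\begin{multline}\label{eq:block}
\sigma_j\norm{e_j^+}^2-d_j\ip{e_j}{e_j^+}-r_j\norm{e_j}\norm{e_j^+}\\
+\ip{(Ee^+-E^\top e)_j}{e_j^+}\le0.
\end{multline}
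Let $W=\diag(\rho^{h_j/2})$, $x=We$ and $y=\rho^{-1}We^+$. Multiplying \eqref{eq:block} by $\rho^{h_j-2}$ and using \eqref{eq:levels} gives
\begin{multline*}
\sigma_j\norm{y_j}^2-\frac{d_j}{\rho}\ip{x_j}{y_j}-\frac{r_j}{\rho}\norm{x_j}\norm{y_j}\\
+\frac1{\sqrt\rho}\ip{(Ey-E^\top x)_j}{y_j}\le0.
\end{multline*}
We apply $2\norm{x_j}\norm{y_j}\le\norm{x_j}^2+\norm{y_j}^2$ and sum over $j$. The result is
\begin{equation}\label{eq:S}
S(x,y)\le0,
\end{equation}
where $S$ is the form of Lemma~\ref{lem:kyp} with
\begin{gather*}
S_-=\frac{\diag(r_j)}{2\rho},\qquad
S_\times=-\frac{\diag(d_j)}{2\rho}-\frac{E^\top}{2\sqrt\rho},\\
S_+=\diag(\sigma_j)-S_-+\frac{K}{2\sqrt\rho}.
\end{gather*}

We check the hypotheses of that lemma. Suppose that $v\neq0$ lies in $\ker S_-\cap\ker S_\times$, and take $j$ of least level with $v_j\ne0$. Then $(E^\top v)_j=0$, so $r_j=d_j=0$. This is impossible, since $r_j=0$ implies $d_j=1/\alpha_j$. Next, for $z=e^{\ii\theta}$ with $\theta\in[0,\pi]$,
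\[
\Pi(z)=\diag\Big(\sigma_j-\frac{r_j+d_j\cos\theta}{\rho}\Big)+\frac{(1-z)E+(1-\bar z)E^\top}{2\sqrt\rho}.
\]
Let $\xi=-\ii e^{-\ii\theta/2}$ and $U=\diag(\xi^{h_j})$. Then $U$ is unitary, $U^*EU=\xi E$ by \eqref{eq:levels}, and $(1-z)\xi=-2\sin(\theta/2)$. Hence
\begin{equation}\label{eq:unitary}
U^*\Pi(e^{\ii\theta})U=Q(\rho,\theta).
\end{equation}
The matrix $\Pi(\bar z)$ is the complex conjugate of $\Pi(z)$, so $\Pi\succeq0$ on the whole circle. Lemma~\ref{lem:kyp} and \eqref{eq:S} now give
\begin{equation}\label{eq:diss}
\norm{y}_P^2+\norm{F_0x+F_1y}^2\le\norm{x}_P^2.
\end{equation}
In particular, $\norm{We^+}_P\le\rho\norm{We}_P$. The matrices $W$ and $P$ do not depend on the circuit chosen from $\CC$.
\end{proof}

\begin{lemma}\label{lem:lower}
If $Q(\rho,\theta)$ is not positive definite for some $\theta\in[0,\pi]$, then some linear circuit in $\CC$, with $b=0$, has an orbit with $\norm{u^k}=\rho^k\norm{u^0}\ne0$ for all $k$.
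\end{lemma}

\begin{proof}
Let $q_j$ be the diagonal entries of $Q(\rho,\theta)$, and let $-\eta\le0$ be its least eigenvalue. Identify a plane $V\subseteq\HH$ isometrically with $\mathbb C$. For $a\in\mathbb C$, let $[a]$ be the operator which multiplies by $a$ on $V$ and by $\operatorname{Re}a$ on $V^\perp$. It is maximal $(\operatorname{Re}a)$-monotone and has norm $|a|$. Take
\begin{equation}\label{eq:worstB}
B_j=[c_j-r_je^{\ii\theta}],
\end{equation}
which lies in the disc $(c_j,r_j)$.

Suppose first that $\theta>0$. Put $z=\rho e^{\ii\theta}$, $t=\sin(\theta/2)/\sqrt\rho$ and $\zeta=-\ii e^{-\ii\theta/2}/\sqrt\rho$. Then $\zeta^2=-1/z$ and $\operatorname{Re}\zeta=-t<0$. Choose a real vector $x\ne0$ with $(q_j+\eta)x_j=t(Kx)_j$ for all $j$. Let $A_j=[a_j]$, where
\[
a_j=-\frac1{\alpha_j}+\frac{r_j+d_je^{-\ii\theta}}{\rho}-\frac{\zeta(q_j+\eta)}{t}.
\]
Then $\operatorname{Re}a_j=\mu_j+\eta$, so the circuit belongs to $\CC$. On $V^N$ the sweep is complex linear, and $u^+$ is the unique solution of
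\[
(\alpha_j^{-1}+a_j)u_j^+=(d_j+r_je^{\ii\theta})u_j-(Eu^+)_j+(E^\top u)_j.
\]
Substituting $u^+=zu$ and dividing by $z$ turns these equations into
\[
\frac{\zeta(q_j+\eta)}{t}\,u_j=(Eu)_j+\zeta^2(E^\top u)_j.
\]
For $u_j=\zeta^{h_j}x_j$, both sides equal $\zeta^{h_j+1}(Kx)_j$. Thus $u^k=z^ku$ is an orbit.

If $\theta=0$, then $Q$ is diagonal and $q_j=-\eta$ for some $j$. Take $A_j=(\mu_j+\eta)I$. For $l\neq j$, give $A_l$ the graph $\{0\}\times\HH$. This is an open or short circuit, which is maximal $\mu_l$-monotone and has resolvent zero. Each sweep multiplies a vector supported on block $j$ by $(d_j+r_j)/(\sigma_j+\eta)=\rho$.
\end{proof}

In $L_{2,T}$ we may take $V$ to be the sinusoids of period $T$. The numbers $a_j$ are then ordinary complex impedances and admittances.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The set defining $\rho_\alpha$ is closed in $(0,\infty)$. It contains all large $\rho$, since $Q\to\diag(\sigma_j)$ uniformly in $\theta$. The diagonal entries at $\theta=0$ and $\theta=\pi$ show that its members satisfy $\rho\ge(r_j+|d_j|)/\sigma_j>0$. So the minimum exists. By minimality and compactness of $[0,\pi]$, the matrix $Q(\rho_\alpha,\theta)$ is singular for some $\theta$. Lemmas~\ref{lem:upper} and~\ref{lem:lower} give Part~1.

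If $Q(1,\theta)\succ0$ on $[0,\pi]$, the same holds for some $\rho<1$, and so $\rho_\alpha<1$. Otherwise, Lemma~\ref{lem:lower} gives an orbit at a constant positive distance from the fixed point $0$, and Part~1 forces $\rho_\alpha\ge1$. The Banach fixed point theorem completes Part~2.

For Part~3, suppose that \eqref{eq:cond} fails at some $\theta\in(0,\pi]$. The proof of Lemma~\ref{lem:lower} gives a circuit with solution $0$ and an orbit $e^{\ii k\theta}u^0\ne0$ in $V^N$. This orbit does not converge weakly.

Conversely, assume \eqref{eq:cond}. By continuity $Q(1,0)\succeq0$, so all $m_j\ge0$ and \eqref{eq:diss} holds with $\rho=1$. Thus $\Phi$ is nonexpansive in $\norm{\cdot}_P$. Let $u^\star$ be a solution, let $e^k=u^k-u^\star$, and let $Z$ be the forward shift on sequences. Summing \eqref{eq:diss} over $k$ shows that the sequence $e$ is bounded and that $(F_0+F_1Z)e\to0$ in norm. Applying the adjugate of $F_0+F_1Z$ gives
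\[
\chi(Z)e\to0,\qquad \chi(z)=\det(F_0+zF_1).
\]
By \eqref{eq:FR}, \eqref{eq:unitary} and \eqref{eq:cond}, the polynomial $\chi$ has no zero on the unit circle, except possibly $z=1$.

We remove the factors of $\chi$ one at a time, using two facts about a bounded sequence $f$. First, if $(Z-a)f\to0$ and $|a|\ne1$, then $f\to0$, because $\ell=\limsup\norm{f^k}$ satisfies $\ell=|a|\ell$. Second, if $(Z-1)^2f\to0$, then $(Z-1)f\to0$. Indeed, for each fixed $n$ we have $f^{k+n}-f^k-n(f^{k+1}-f^k)\to0$, so
\[
\limsup_k\norm{f^{k+1}-f^k}\le\frac2n\sup_k\norm{f^k}.
\]
It follows that $u^{k+1}-u^k\to0$, for every $u^0$. Opial's theorem \cite{Opial} states that the iterates of a nonexpansive map on a Hilbert space converge weakly to a fixed point, provided that a fixed point exists and successive differences tend to zero. This proves weak convergence.

Finally, $e$ is bounded and $e^{k+1}-e^k\to0$, so $S(e^k,e^k)-S(e^k,e^{k+1})\to0$. We have $S(e^k,e^{k+1})\le0$ and $S(e^k,e^k)=\sum_jm_j\norm{e_j^k}^2$. Hence $e_j^k\to0$ whenever $m_j>0$.
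\end{proof}

The theorem also identifies the classes on which the algorithm can be made to converge. When all blocks are monotone, it is enough that one of any two neighbors is coercive.

\begin{corollary}\label{cor:exist}
Admissible step sizes satisfying \eqref{eq:cond} exist if and only if $m_j\ge0$ for all $j$, and $m_j+m_l>0$ whenever $K_{jl}\ne0$. In that case all sufficiently small step sizes satisfy \eqref{eq:cond}.
\end{corollary}

\begin{proof}
Letting $s\to0$ in \eqref{eq:Q1} shows that $m_j\ge0$ is necessary. If $m_j=m_l=0$ and $K_{jl}\ne0$, the principal minor $4s^4d_jd_l-s^2K_{jl}^2$ is negative for small $s$. Conversely, label each pair of neighbors so that $m_j>0$, and use
\[
2s|K_{jl}x_jx_l|\le\frac{m_j}{N}x_j^2+\frac{s^2NK_{jl}^2}{m_j}x_l^2.
\]
Summing over the pairs gives $Q(1,\theta)\succeq s^2\diag(2d_j-\omega)$, with $\omega$ independent of $s$ and of the step sizes. For small step sizes, $2d_j>\omega$ and $\sigma_j>0$.
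\end{proof}

\subsection{Comparison with the small gain test}\label{sec:gain}

The best Lipschitz constant for $\res_{\alpha_jA_j}$ valid throughout $\CC$ is $1/(1+\alpha_j\mu_j)$. A particular element may have a smaller one, for instance because its minimum gain is large \cite{QWC}, and \cite[Thm.~1]{CS} can use this. Such information can be added to our test, which then becomes sufficient only. We write $|K|$ for the entrywise absolute value of $K$.

\begin{proposition}\label{prop:gain}
Consider a circuit in $\CC$ and admissible step sizes such that $\res_{\alpha_jA_j}$ is $\gamma_j$-Lipschitz, with $\gamma_j>0$. Let $g_j=(\alpha_j\gamma_j)^{-1}-|d_j|-r_j$. Suppose that there are $\tau\ge0$ and a vector $p$ with positive entries such that
\begin{equation}\label{eq:hybrid}
Q(1,\theta)+\tau\diag\big(g_j-(|K|p)_j/p_j\big)\succ0
\end{equation}
for all $\theta\in[0,\pi]$. Then $\Phi$ is a contraction in an equivalent Hilbert norm. On the ladder, the spectral radius condition of \cite[Thm.~1]{CS} implies \eqref{eq:hybrid}, with $B_1$ assigned the disc $(1/\alpha_1,\beta_1/\alpha_1)$, where $\beta_1$ is the Lipschitz constant of $I-\alpha_1R_0$ used there.
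\end{proposition}

\begin{proof}
Let $x=u-u'$ and $y=\Phi(u)-\Phi(u')$. By \eqref{eq:sweep},
\begin{multline}\label{eq:gain}
\frac{\norm{y_j}}{\alpha_j\gamma_j}\le(|d_j|+r_j)\norm{x_j}\\
+\sum_l\big(|E_{jl}|\norm{y_l}+|E_{lj}|\norm{x_l}\big).
\end{multline}
Multiply by $\norm{y_j}$. Each product on the right has the form $\norm{y_j}f_l$, where $f_l$ is a norm belonging to a block $l$, possibly $l=j$. Bound it by $(p_l\norm{y_j}^2/p_j+p_jf_l^2/p_l)/2$, and sum over $j$. Each pair of neighbors occurs twice, so we obtain
\[
S'(x,y):=\sum_j\big(k_j^+\norm{y_j}^2-k_j^-\norm{x_j}^2\big)\le0,
\]
with $k_j^-\ge0$ and $k_j^+-k_j^-=g_j-(|K|p)_j/p_j$.

Take $S$ from \eqref{eq:S} with $\rho=1$. For small $\delta>0$, the form $S+\tau S'-\delta\norm y^2$ satisfies the hypotheses of Lemma~\ref{lem:kyp}. Indeed, $S_\times$ is unchanged and $S_-$ has not decreased, while positivity on the circle follows from \eqref{eq:unitary} and \eqref{eq:hybrid}. Therefore $\norm y_P^2+\delta\norm y^2\le\norm x_P^2$, and $\Phi$ is a contraction.

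On the ladder, the matrix of \cite[Thm.~1]{CS} is obtained by solving \eqref{eq:gain} for the $\norm{y_j}$. That is, $\mathcal A=X^{-1}Y$, where
\[
X=\diag\big((\alpha_j\gamma_j)^{-1}\big)-E,\quad Y=\diag(|d_j|+r_j)+E^\top.
\]
Both $X^{-1}$ and $Y$ are entrywise nonnegative. If $\mathcal A$ has spectral radius less than one, then $p=\sum_{k\ge0}\mathcal A^kX^{-1}\mathbf 1$ has positive entries and solves $(X-Y)p=\mathbf 1$. This says that
\begin{equation}\label{eq:p}
g_j-(Kp)_j/p_j=1/p_j>0,
\end{equation}
so \eqref{eq:hybrid} holds for large $\tau$.
\end{proof}

With $\gamma_j=1/(1+\alpha_j\mu_j)$, the ladder has $g_j=m_j$. Equation~\eqref{eq:p} then gives $m_j>p_{j+1}/p_j$ and $m_{j+1}>p_j/p_{j+1}$. The small gain test thus requires $m_jm_{j+1}>1$ for every $j<N$. For monotone blocks, Corollary~\ref{cor:exist} replaces this by $m_j+m_{j+1}>0$.

\subsection{Optimal step sizes}

We now allow two kinds of specification for a forward element:
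\begin{itemize}
\item[(a)] $B_j$ lies in a disc $(c_j,r_j)$ as before, with $c_j\ge0$;
\item[(b)] $B_j$ is $\varepsilon_j$-monotone and $\lambda_j$-Lipschitz, with $0\le\varepsilon_j<\lambda_j$.
\end{itemize}
In case (b), put $\nu_j=(\lambda_j^2-\varepsilon_j^2)^{1/2}$. For $\rho\in(0,1]$, define
\begin{gather*}
m_j(\rho)=\begin{cases}\mu_j+c_j-r_j/\rho&\text{in case (a)},\\
\mu_j+\varepsilon_j-\nu_j\sqrt{1-\rho^2}/\rho&\text{in case (b)},\end{cases}\\
t(\rho)=\sqrt{\frac{1-\rho}{2\rho}},\qquad L(\rho)=\diag(m_j(\rho))-t(\rho)K.
\end{gather*}

\begin{theorem}\label{thm:opt}
Let each $A_j$ be maximal $\mu_j$-monotone, and let each $B_j$ be specified by (a) or (b). Suppose that $m_j(1)>0$ for all $j$ and that $K$ has no zero row. Then there is a unique $\rho_\star\in(0,1)$ at which the least eigenvalue of $L$ is zero, and the following hold.
\begin{enumerate}
\item For any admissible step sizes, some linear circuit meeting the specification, with $b=0$, has an orbit with $\norm{u^k}=\rho_\star^k\norm{u^0}\ne0$ for all $k$.
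\item In case (b), set $c_j=\varepsilon_j+\nu_j\rho_\star/\sqrt{1-\rho_\star^2}$. The step sizes given by
\begin{equation}\label{eq:steps}
\frac1{\alpha_j}=c_j+\frac{\rho_\star\,m_j(\rho_\star)}{2(1-\rho_\star)}
\end{equation}
are admissible. They make the sweep of every circuit meeting the specification a $\rho_\star$-contraction in a common equivalent Hilbert norm.
\end{enumerate}
If there are no forward elements, then
\begin{equation}\label{eq:closed}
\rho_\star=\frac{\kappa^2}{\kappa^2+2},\qquad\alpha_j=\frac{4}{\kappa^2\mu_j},
\end{equation}
where $\kappa$ is the largest eigenvalue of the matrix with entries $K_{jl}/\sqrt{\mu_j\mu_l}$.
\end{theorem}

The optimization over $N$ step sizes is thus reduced to one scalar equation. The reason is that, at the frequency where $\cos\theta=\rho$, the step sizes drop out of \eqref{eq:Q}.

\begin{example}
For the circuit of Example~\ref{ex:three}, the equation $\det L(\rho)=0$ reads $5\rho-1=2\sqrt{3(1-\rho^2)}$. Hence
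\[
\rho_\star=\frac{5+12\sqrt3}{37}\approx0.697,\quad\alpha_1\approx0.341,\quad\alpha_2\approx0.870.
\]
At the step size $0.27$ selected in \cite{CS}, the spectral radius of $\mathcal A$ exceeds $0.9$.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
We have $L(1)\succ0$. The matrix $K$ is symmetric and nonzero with trace zero, so it has a positive eigenvalue. Since $m_j(\rho)\le m_j(1)$, the least eigenvalue of $L(\rho)$ tends to $-\infty$ as $\rho\to0$. So $\rho_\star$ exists.

If $L(\rho)\succeq0$ with $\rho<1$, then all $m_j(\rho)>0$, because $K$ has no zero row. Let $\rho<\rho'\le1$ and $a=t(\rho')/t(\rho)\in[0,1)$. As each $m_j(\cdot)$ is nondecreasing,
\[
L(\rho')\succeq aL(\rho)+(1-a)\diag(m_j(\rho))\succ0.
\]
So $\rho_\star$ is unique. Write $\theta_\star=\arccos\rho_\star$, $t_\star=t(\rho_\star)$ and $M=\diag(m_j(\rho_\star))\succ0$.

For each element of type (b), take the disc with $c_j=\varepsilon_j+\nu_j\cot\theta_\star$ and $r_j=\nu_j/\sin\theta_\star$. This is one of the discs \eqref{eq:lens}, and
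\[
\mu_j+c_j-r_j/\rho_\star=\mu_j+\varepsilon_j-\nu_j\tan\theta_\star=m_j(\rho_\star).
\]
We obtain a class $\CC$ containing every circuit which meets the specification. With $t=\sin(\theta/2)/\sqrt{\rho_\star}$, we have $1-\cos\theta/\rho_\star=2(t^2-t_\star^2)$. For this class, therefore,
\begin{equation}\label{eq:Qstar}
Q(\rho_\star,\theta)=M+2(t^2-t_\star^2)\diag(d_j)-tK.
\end{equation}

At $\theta=\theta_\star$ we have $t=t_\star$, and \eqref{eq:Qstar} equals the singular matrix $L(\rho_\star)$ whatever the step sizes. Lemma~\ref{lem:lower} supplies a circuit with the required orbit. In case (b), its forward element \eqref{eq:worstB} is $[\varepsilon_j-\ii\nu_j]$, which is $\varepsilon_j$-monotone and $\lambda_j$-Lipschitz. The circuit thus meets the specification, proving Part~1.

The choice \eqref{eq:steps} is $\diag(d_j)=M/(4t_\star^2)$. It is admissible because $c_j\ge0$, $d_j>0$ and $\mu_j+c_j\ge m_j(\rho_\star)>0$. Substituting it in \eqref{eq:Qstar} gives
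\[
Q(\rho_\star,\theta)=\frac{(t-t_\star)^2}{2t_\star^2}M+\frac{t}{t_\star}L(\rho_\star)\succeq0,
\]
and Lemma~\ref{lem:upper} proves Part~2. Without forward elements, $M=\diag(\mu_j)$ and $t_\star=1/\kappa$, which gives \eqref{eq:closed}.
\end{proof}

For a specification of type (b), the minimum of the worst-case rate over all step sizes is thus known exactly. At other step sizes, applying Theorem~\ref{thm:main} to the discs \eqref{eq:lens} gives upper bounds, which we do not claim to be exact for type (b).

\section{RLC circuits}\label{sec:RLC}

LTI capacitors and inductors are lossless on periodic signals, so the constants $\mu_j$ of an RLC circuit come from its resistors. The guarantees below hold for all values of the capacitances and inductances.

\begin{example}
Consider a nonlinear lossy transmission line, modelled as a ladder of $N\ge2$ blocks with no forward element. Let the series impedances be maximal $\mu_R$-monotone and the shunt admittances maximal $\mu_G$-monotone, with $\mu_R,\mu_G>0$. The matrix $K$ is the adjacency matrix of a path, so
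\[
\kappa=\frac{2\cos(\pi/(N+1))}{\sqrt{\mu_R\mu_G}},\qquad\rho_\star<\frac{2}{2+\mu_R\mu_G}.
\]
This bound on the rate is independent of the length of the line, although the norm in which the sweep contracts is not.
\end{example}

We end with the large-scale circuit of \cite[Ex.~3]{CS}, posed on a finite-dimensional space of sampled periodic signals. It is a ladder with $N=2n-1$. Each odd block contains a Shockley diode, which is maximal monotone but not coercive. Each even block contains the admittance $G=CD+gI$, where $C,g>0$ and $D$ is the monotone periodic backward difference. The forward element is $B_1=G^{-1}$. In \cite{CS}, convergence is guaranteed only after fictitious resistors have been inserted.

\begin{proposition}\label{prop:diode}
For every $n$ and every input, this circuit has a unique solution. The algorithm converges to it from every initial point if $\alpha_j\le g/2$ for all odd $j$. The even step sizes may be any positive numbers.
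\end{proposition}

\begin{proof}
Eliminating the voltages leaves an inclusion in $i=(i_1,\dots,i_n)$. Its operator is the sum of the diode relations and a linear map with quadratic form
\[
\sum_{l=1}^{n}\ip{i_l-i_{l-1}}{G^{-1}(i_l-i_{l-1})},\qquad i_0=0.
\]
This form is positive definite on a finite-dimensional space. The sum is therefore maximal monotone and coercive, and the inclusion has a unique solution.

The map $G^{-1}$ is $g$-cocoercive. The circuit thus belongs to the class with $c_1=r_1=1/(2g)$, with $\mu_j=m_j=0$ for odd $j$, and with $\mu_j=m_j=g$ for even $j$. For an even block $j$ and a neighbor $l$,
\[
2sx_jx_l\le\frac g2x_j^2+\frac{2s^2}{g}x_l^2.
\]
Each block has at most two neighbors, and block $1$ has at most one. Moreover, $d_1\ge3/(2g)$, and $d_l\ge2/g$ for odd $l>1$. By \eqref{eq:Q1},
\[
x^\top Q(1,\theta)x\ge2s^2\sum_{j\text{ even}}d_jx_j^2 .
\]
For $s>0$ this is positive, unless $x$ is supported on the odd blocks. In that case $x^\top Q(1,\theta)x=2s^2\sum_ld_lx_l^2$, which is positive for $x\ne0$. So \eqref{eq:cond} holds, and Part~3 of Theorem~\ref{thm:main} applies.
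\end{proof}

On the class used in this proof, $g/2$ is the largest bound valid for all $n$. To see this, give the odd blocks a common step $\alpha>g/2$ and the even blocks a common step $\alpha'$. Take $x_1=0$, $x_j=1$ for even $j$, and $x_l=\alpha/s$ for odd $l>1$. Then
\[
x^\top Q(1,\theta)x=(n-1)\big(g-2\alpha+2s^2/\alpha'\big)+2\alpha,
\]
which is negative for small $s$ and large $n$. The experiment in \cite{CS} uses $g=1$ and $\alpha=\alpha'=1.5$, and so lies outside the region \eqref{eq:cond}. The convergence observed there must depend on properties of the circuit or its input beyond these constants.

\section{Conclusions}

On a class of circuits described by monotonicity constants and discs, the nested forward/backward algorithm is governed by one symmetric matrix with the sparsity of the circuit. This matrix decides convergence and gives the exact worst-case rate, and nonlinear elements are no worse than linear ones with suitably chosen reactances. When all blocks are coercive, it also yields optimal constant step sizes. It remains open to find the exact rate at arbitrary step sizes when an element obeys several constraints at once, and to decide whether step sizes which vary between sweeps can improve on $\rho_\star$.

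\end{document}
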